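# Asynchronous Frank-Wolfe Algorithms with Lost Writes: Tight Error Floors and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Lock-free algorithms let several threads update one shared vector, and some updates are overwritten unless they are atomic. The asynchronous Frank-Wolfe algorithms AsySFW and AsySVFW have convergence guarantees for non-convex problems provided that no write is ever lost. We determine how far this assumption can be relaxed when the delay is bounded and each coordinate loses writes at its own fixed rate, at most $p$. Let $L$ be the smoothness constant and $D$ the diameter of the bounding box of the constraint set. With the standard learning rates, the worst-case limit of the ergodic Frank-Wolfe gap is $\Theta(pLD^2)$. The lower bound is a stable cycle on the $4\times4$ trace-norm ball, whose distance from the stationary points does not shrink with $p$. For convex objectives and $p\le1/2$, the worst-case limit is $\Theta(p^2LD^2)$. For strongly convex objectives with condition number $\kappa$, the algorithms converge on every compact convex set if $p<4\sqrt\kappa/(1+\sqrt\kappa)^2$, and can fail in the plane for every larger $p$. Finally, for any $p>0$, boxes are the only sets on which they converge for all smooth objectives and all such loss rates.

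## 1 Introduction

Asynchronous parallel optimization gains its speed by letting threads work on shared memory without waiting for each other. Since Hogwild! [Recht *et al.*, 2011], most analyses have allowed inconsistent reads but required each addition to a coordinate to be atomic. Without atomic additions, two threads can collide and one increment disappears. The effect depends on the algorithm. [Hsieh *et al.*, 2015] showed that the limit of non-atomic dual coordinate descent solves a perturbed problem. [Leblond *et al.*, 2017] observed experimentally that asynchronous SAGA needs atomic operations to reach high accuracy.

We study this issue for Frank-Wolfe algorithms applied to

$$\min_{x\in\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where $\mathcal M\subset\mathbb R^N$ is compact and convex, and the $f_i$ are smooth but possibly non-convex. Sequential rates for (1) are due to [Lacoste-Julien, 2016; Reddi *et al.*, 2016]. [Gu *et al.*, 2019] introduced the lock-free algorithms AsySFW and AsySVFW and gave an $O(1/\sqrt T)$ bound on their ergodic Frank-Wolfe gap after $T$ iterations. Their Assumption 3 requires every coordinate of every update to be recorded.

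Other work does not tell us whether that assumption is needed. The asynchronous methods of [Wang *et al.*, 2016; Zhuo *et al.*, 2019] are analyzed for delayed updates. Block-coordinate Frank-Wolfe methods omit parts of an update, but only on Cartesian products [Lacoste-Julien *et al.*, 2013; Braun *et al.*, 2024]. On the negative side, [Bolte *et al.*, 2022] constructed Frank-Wolfe iterates that do not converge, although their objective values do. [Buzaglo and Kornowski, 2026] proved an $\Omega(\epsilon^{-4})$ sample bound for zero-respecting methods, which limits the speed at which the gap vanishes. We know of no earlier analysis of Frank-Wolfe algorithms with lost writes on general sets.

In this paper, each coordinate loses writes at a fixed rate of at most $p$, and the delay is bounded. We call the limiting ergodic gap the *error floor*. Table 1 compares the results.

| Reference | Function $f$ | Loss rate | Worst-case error floor |
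|---|---|---|---|
| [Gu *et al.*, 2019] | Non-convex | $p=0$ | $0$ |
| Theorem 1 | Non-convex | $0<p<1$ | $\Theta(pLD^2)$ |
| Theorem 2 | Convex | $0<p\le1/2$ | $\Theta(p^2LD^2)$ |
| Theorem 3 | Strongly convex | $p<p^*(\kappa)$ | $0$ |
| Theorem 3 | Strongly convex | $p>p^*(\kappa)$ | Positive |

Table 1: Error floors of AsySFW and AsySVFW, where $p^*(\kappa)=4\sqrt\kappa/(1+\sqrt\kappa)^2$.

**Contributions.** Within this model, we obtain three results.

1. We show that the assumption of successful writes cannot be dropped, and we give matching upper and lower bounds on the resulting error floor.
2. We find the critical loss rate for strongly convex objectives, including its constant.
3. We prove that a product structure of $\mathcal M$ is necessary and sufficient for convergence on all smooth objectives, when $\mathcal M$ is a polytope or there are two distinct loss rates.

**Organization.** Section 2 describes the algorithms with lost writes. Section 3 states the results, Section 4 constructs the counterexamples, and Section 5 concludes. The Appendix contains the remaining proofs.

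## 2 Asynchronous Frank-Wolfe Algorithms with Lost Writes

This section puts AsySFW and AsySVFW into one recursion and then discusses what it models.

### 2.1 The Updating Rule

A thread reads a vector $\widehat x_t$, forms a gradient estimate $\widehat v_t$, and solves a linear subproblem. The shared vector then changes by

$$x_{t+1}=x_t+\gamma W_t(\widehat d_t-\widehat x_t), \tag{2}$$

where $\gamma$ is the learning rate. The diagonal matrix $W_t$ records which part of the update survives. [Gu *et al.*, 2019] treat the case $W_t=I$.

**Algorithm 1** AsySFW and AsySVFW with lost writes

Starting from $x_0\in\mathcal M$, the threads perform these steps for $t=0,\dots,T-1$.

1. **Read** $\widehat x_t$ from the shared memory.
2. **Compute** $\widehat v_t$ and an extreme point $\widehat d_t\in\arg\min_{d\in\mathcal M}\langle d,\widehat v_t\rangle$.
3. **Update** the shared memory by (2).

In AsySFW, $\widehat v_t$ averages $\nabla f_i(\widehat x_t)$ over $b$ fresh independent uniform indices. In AsySVFW, it averages $\nabla f_i(\widehat x_t)-\nabla f_i(\widetilde x)+\nabla f(\widetilde x)$, where the snapshot $\widetilde x$ is renewed every $m$ iterations.

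### 2.2 Discussions

1. **Collisions:** Suppose two threads read the same point and compute the same increment with learning rate $\gamma/2$. A collision on a coordinate discards one of its two increments. Counting the pair as one iteration gives (2) with $\widehat x_t=x_t$ and diagonal entries of $W_t$ in $\{1/2,1\}$. Thus lost writes can be studied separately from stale reads.
2. **Coordinate-wise Learning Rates:** A constant $W_t$ is also allowed. Our results therefore apply to Frank-Wolfe steps with a different learning rate on each coordinate.
3. **Gradient Descent:** The unconstrained step $x_{t+1}=x_t-\gamma W_t\nabla f(x_t)$ with $\gamma\le1/L$ decreases $f$ by at least $\frac\gamma2\langle\nabla f(x_t),W_t\nabla f(x_t)\rangle$. Lost writes cost it only a factor $1-p$ in guaranteed expected progress.

## 3 Convergence Analysis

We give the assumptions first, then the tools, and finally the main theorems.

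### 3.1 Basic Assumptions and Notations

**Assumption 1 (Smoothness)** *Every $\nabla f_i$ is Lipschitz on $\mathbb R^N$, and $\nabla f$ is $L$-Lipschitz.*

**Assumption 2 (Bounded delay)** *There are diagonal matrices $B_{t,t'}$ with entries in $[-1,1]$ such that*
$$x_t-\widehat x_t=\gamma\sum_{t'=\max\{0,t-\tau\}}^{t-1}B_{t,t'}(\widehat d_{t'}-\widehat x_{t'}).$$

Negative entries allow a thread to see a write that is later overwritten.

**Assumption 3 (Fixed loss rates)** *The entries of $W_t$ lie in $[0,1]$, and $\mathbb E_tW_t=S$ for a fixed diagonal matrix $S$ with diagonal entries in $[1-p,1]$, where $0\le p<1$. Here $\mathbb E_t$ conditions on the history up to and including $\widehat x_t,\widehat v_t,\widehat d_t$.*

These assumptions hold throughout. Losses on different coordinates may be correlated in any way.

**Notations.**

- $\Omega=\prod_j\Omega_j$ is the smallest axis-parallel box containing $\mathcal M$. It has center $o$, side lengths $D_j$ and diameter $D$, which is the $D$ of [Gu *et al.*, 2019].
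- $G$ bounds all $\|\nabla f_i\|$ on the ball of radius $2D$ around $o$.
- $\psi(a)=\min_{v\in\mathcal M}\langle a,v\rangle$, and $g(x)=\langle\nabla f(x),x\rangle-\psi(\nabla f(x))$ is the Frank-Wolfe gap.
- $\varepsilon=\max_{t<T}\mathbb E\|\widehat v_t-\nabla f(\widehat x_t)\|$.
- $q=p/(2-p)$ and $\|z\|_H^2=\langle z,Hz\rangle$.

A run is *exact* if $\widehat v_t=\nabla f(\widehat x_t)$ for all $t$. Both algorithms are exact when $f_1=\dots=f_n$. A run is *ideal* if it is exact and $\tau=0$.

### 3.2 Difficulties of the Analysis

**Infeasible Iterates:** A partly recorded update can leave $\mathcal M$. The iterates nevertheless stay close to $\Omega$.

**Lemma 1** *Let $\gamma\le1$ and $\gamma\tau\le1/4$. For all $t$ and $j$,*
$$|(\widehat d_t-\widehat x_t)_j|\le2D_j,\qquad |(x_t-\widehat x_t)_j|\le2\gamma\tau D_j,\qquad \operatorname{dist}((x_t)_j,\Omega_j)\le2\gamma\tau D_j.$$

**Convergence Criteria:** Fix the problem, $x_0$, $S$ and $\tau$. A family of runs, one for each horizon $T$, is *admissible* if
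$$\gamma T\to\infty,\qquad\gamma\log T\to0,\qquad\varepsilon\to0.$$
The parameters of [Gu *et al.*, 2019] are admissible. They take $\gamma=\Theta(T^{-1/2})$. In AsySFW, $b=T$ gives $\varepsilon\le G/\sqrt T$. In AsySVFW, Lemma 1 gives $\|\widehat x_t-\widetilde x\|\le2\gamma D(m+\tau)$, so $b=m^2$ gives $\varepsilon=O(\gamma)$.

The *error floor* of a family is
$$\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Eg(x_t).$$
The gap can be negative outside $\mathcal M$. We therefore also use $r(x)=|g(x)|+\operatorname{dist}(x,\mathcal M)$, which vanishes exactly at the stationary points of (1). A family *converges* if $\frac1T\sum_{t<T}\mathbb Er(x_t)\to0$.

**Loss of Descent:** The mean direction $S(d-x)$ need not decrease $f$, so we study the mean dynamics directly. A *trajectory* is a Lipschitz curve $y:[0,h]\to\Omega$ that satisfies, almost everywhere,

$$\dot y=S(d-y),\qquad d(t)\in\arg\min_{v\in\mathcal M}\langle\nabla f(y(t)),v\rangle. \tag{3}$$

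Put $u(t)=\nabla f(y(t))$. The Lipschitz function $\psi(u(\cdot))$ is at most $\langle u(\cdot),d(t)\rangle$, with equality at $t$. Hence

$$\tfrac{\mathrm d}{\mathrm dt}\psi(u)=\langle\dot u,d\rangle\quad\text{almost everywhere.} \tag{4}$$

The next lemma transfers properties of trajectories to the algorithm. It follows the differential inclusion method of [Benaïm *et al.*, 2005].

**Lemma 2** *Consider an admissible family.*

*(i) Let $\varphi$ be continuous. If $\frac1h\int_0^h\varphi(y)\,\mathrm dt\le c+o(1)$ as $h\to\infty$, uniformly over trajectories, then $\limsup_T\frac1T\sum_{t<T}\mathbb E\varphi(x_t)\le c$.*

*(ii) Let $\mathcal C$ be closed, $\mathcal U$ open and $h>0$. Suppose every trajectory starting in $\mathcal C$ stays in $\mathcal U$ on $[0,h]$ and ends in the interior of $\mathcal C$. If the runs are exact and $x_0\in\mathcal C$, then $x_0,\dots,x_T\in\mathcal U$ with probability tending to one.*

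### 3.3 Error Floor Analysis

Part (i) of each theorem is proved in the Appendix, and part (ii) in Section 4. Constants denoted by $C$ do not depend on $\gamma$ or $T$.

**Non-convex Objectives:** The floor is linear in the loss rate.

**Theorem 1** *(i) If $0<\gamma\le1$ and $\gamma\tau\le1/4$, then*
$$\frac1T\sum_{t<T}\mathbb Eg(x_t)\le2pLD^2+\frac{2GD}{(1-p)\gamma T}+2\gamma\big((\tau+1)LD^2+\tau GD\big)+D\varepsilon.$$

*(ii) Let $0<p<1$, and let $\mathcal M$ be the unit trace-norm ball in $\mathbb R^{4\times4}$, so that $D=8$. There are a quadratic $f$ with $L=16$, a matrix $S$ and a point $x_0\in\mathcal M$ with the following property. In every admissible family of exact runs, with probability tending to one, every iterate has $g(x_t)\ge p/3$ and is at distance at least $1/8$ from all stationary points.*

**Remark 1** *Since the iterates are bounded, part (ii) gives $\mathcal E\ge p/3$. Rescaling $f$ and $\mathcal M$ shows that the worst-case floor is $\Theta(pLD^2)$. Part (i) retains the $O(1/\sqrt T)$ rate above that floor. The Appendix also shows that the limiting mean distance from $\mathcal M$ is at most $pD$.*

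**Convex Objectives:** Convexity makes the floor quadratic.

**Theorem 2** *(i) If $f$ is convex, every admissible family has*
$$\mathcal E\le\frac{p^2LD^2}{4(1-p)(2-p)}.$$

*(ii) Let $0<p<1$, let $\mathcal M$ be the unit $\ell_1$ ball in $\mathbb R^2$, and let $S=\operatorname{diag}(1-p,1)$. There is a convex quadratic with $L=9$ such that every ideal run, from any $x_0\in\mathcal M$ and with any $\gamma\in(0,1]$, satisfies*
$$\frac1T\sum_{t<T}\mathbb Eg(x_t)\ge\frac{p^2}{40}-\frac C{\gamma T}.$$

**Strongly Convex Objectives:** Here the floor disappears below a critical rate.

**Theorem 3** *Let $\kappa\ge1$ and $p^*(\kappa)=4\sqrt\kappa/(1+\sqrt\kappa)^2$.*

*(i) If $f$ is $(L/\kappa)$-strongly convex and $p<p^*(\kappa)$, every admissible family converges.*

*(ii) If $p^*(\kappa)<p<1$, there are a weighted $\ell_1$ ball in $\mathbb R^2$, a matrix $S$, a convex quadratic with condition number $\kappa$ and a constant $c>0$ such that every ideal run, from any $x_0\in\mathcal M$ and with any $\gamma\in(0,1]$, satisfies*
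$$\frac1T\sum_{t<T}\mathbb Eg(x_t)\ge c-\frac C{\gamma T}.$$

**Remark 2** *The critical rate is about $3.9\%$ for $\kappa=10^4$ and $0.4\%$ for $\kappa=10^6$. The condition $p<p^*(\kappa)$ is equivalent to $q<2\sqrt\kappa/(1+\kappa)$. This is the classical condition for positivity of the symmetrized product of two positive definite matrices [Strang, 1962; Gustafson, 1968]. Theorem 3 shows that it also decides the worst-case convergence of (2).*

**Constraint Sets:** Group together the coordinates on which $S$ has equal diagonal entries. We say that $\mathcal M$ *splits along* $S$ if it is the Cartesian product of its projections onto these groups.

**Theorem 4** *(i) If $\mathcal M$ splits along $S$, every admissible family converges, whether or not $f$ is convex.*

*(ii) Suppose $\mathcal M$ does not split along $S$, and either $\mathcal M$ is a polytope or $S$ has exactly two distinct diagonal entries. Then there are a convex quadratic and a point $x_0\in\mathcal M$ for which no admissible family of ideal runs converges.*

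**Remark 3** *Fix any $p\in(0,1)$. Convergence holds for all $f$, $x_0$ and $S$ if and only if $\mathcal M=\Omega$. Indeed, a box splits along every $S$. Conversely, let only coordinate $j$ lose writes. By part (ii), convergence requires that the $j$-th coordinate of any feasible point can be replaced by any value in $\Omega_j$. If this holds for every $j$, then $\mathcal M=\Omega$.*

## 4 Counterexamples

We construct a cycle on the trace-norm ball, an oscillation along an edge of a polytope, and a repelling optimum on a general convex set.

### 4.1 A Stable Cycle: Proof of Theorem 1(ii)

**The Instance.** Let $s=1-p$, and split $X\in\mathbb R^{4\times4}$ into $2\times2$ blocks $X^{jk}$. Let $S$ equal $s$ on the entries of the off-diagonal blocks and $1$ on the other entries. For a $2\times2$ matrix $Z$, put
$$\omega(Z)=Z_{11}-Z_{22}+\mathrm i(Z_{12}+Z_{21})\in\mathbb C.$$
Define $P=X^{12}+X^{21}$, $Q=X^{11}+X^{22}$, $z_1=\omega(P)$ and $z_2=\omega(Q)$. The objective is
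$$f(X)=\phi-K(\operatorname{tr}P+\operatorname{tr}Q),\qquad \phi=-\frac p2|z_2|^2-\operatorname{Re}\big[(s+\mathrm i)\,\overline{z_2}\,(z_2-z_1)\big].$$
The Hessian of $\phi$ in $(z_1,z_2)$ has norm at most $2-p+\sqrt2<4$. The map $X\mapsto(z_1,z_2)$ has norm $2$, so we can take $L=16$.

**The Linear Subproblem.** The gradients $A_1,A_2$ of $\phi$ with respect to $P,Q$ are symmetric matrices, and
$$\nabla f(X)=\begin{pmatrix}A_2-KI&A_1-KI\\A_1-KI&A_2-KI\end{pmatrix}.$$
Choose $K>\|A_1\|_{\rm op}+\|A_2\|_{\rm op}$ for all $X$ with entries in $[-2,2]$. This region contains $\Omega$ and, by Lemma 1, all iterates once $T$ is large.

The gradient acts as $A_1+A_2-2KI$ on vectors $(v,v)$, where its eigenvalues are below $-K$. It acts as $A_2-A_1$ on vectors $(v,-v)$, where its norm is below $K$. Hence all solutions of the linear subproblem lie in the face
$$\mathcal D=\left\{\frac12\begin{pmatrix}Z&Z\\Z&Z\end{pmatrix}:Z\succeq0,\ \operatorname{tr}Z=1\right\}.$$
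On $\mathcal D$ we have $P=Q=Z$, and $\zeta=\omega(Z)$ ranges over the closed unit disc. At the point of $\mathcal D$ with parameter $\zeta$, the functional $\langle\nabla f(X),\cdot\rangle$ equals $-p\operatorname{Re}(\overline\zeta\xi)-2K$, where
$$\xi=z_2+(s+\mathrm i)(z_2-z_1)/p.$$
Thus the solution is $\zeta=\xi/|\xi|$ whenever $\xi\ne0$, and

$$g(X)=2\phi+p|\xi|+K(2-\operatorname{tr}P-\operatorname{tr}Q). \tag{5}$$

A stationary point solves its own linear subproblem, so it lies in $\mathcal D$. There (5) equals $p|z_2|(1-|z_2|)$. Every stationary point therefore has $|z_2|\in\{0,1\}$.

**The Cycle.** While $\xi\ne0$, a trajectory satisfies $\dot z_1=s(\zeta-z_1)$ and $\dot z_2=\zeta-z_2$. Consequently,
$$\dot\xi=(1+s+\mathrm i)\zeta-(1+\mathrm i)z_2-s\xi.$$
Write $\xi=\rho e^{\mathrm i\theta}$ and $(1+\mathrm i)z_2=(1+\chi)e^{\mathrm i\theta}$, with $\rho>0$ and $\chi\in\mathbb C$. Then $\dot\theta=(1-\operatorname{Im}\chi)/\rho$, and
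$$\dot\rho=s(1-\rho)-\operatorname{Re}\chi,\qquad \dot\chi=\mathrm i-\chi-\mathrm i(1+\chi)\frac{1-\operatorname{Im}\chi}{\rho}.$$
This system has the equilibrium $(\rho,\chi)=(1,0)$, which is a uniform rotation in $(z_1,z_2)$. Its Jacobian in $(\rho,\operatorname{Re}\chi,\operatorname{Im}\chi)$ is
$$\begin{pmatrix}-s&-1&0\\0&-1&1\\1&-1&0\end{pmatrix},$$
with characteristic polynomial $\lambda^3+(1+s)(\lambda^2+\lambda+1)$. The coefficients are positive and $(1+s)^2>1+s$. By the Routh-Hurwitz criterion, the equilibrium is exponentially stable.

On the cycle,
$$z_2=\frac{e^{\mathrm i\theta}}{1+\mathrm i},\qquad z_1=\frac{se^{\mathrm i\theta}}{s+\mathrm i},\qquad \xi-z_2=\mathrm iz_2.$$
So $\phi=-p/4$ and $2\phi+p|\xi|=p/2$. Moreover, $|z_2|=1/\sqrt2$ and $z_2$ is $2$-Lipschitz in $X$. The distance from every stationary point is therefore at least $(1-1/\sqrt2)/2>1/8$.

**Trapping the Iterates.** For $0<\delta<1$, let $\mathcal N_\delta$ be the closed set of matrices with $\xi\ne0$ and $\|(\rho-1,\chi)\|\le\delta$. Take $\delta$ so small that both conclusions of the theorem hold for every iterate in
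$$\mathcal U=\operatorname{int}\mathcal N_\delta\cap\{\operatorname{tr}P<1+2\delta,\ \operatorname{tr}Q<1+2\delta\}.$$
This is possible by (5) and continuity. By exponential stability, there are $\delta',h>0$ such that trajectories from $\mathcal N_{\delta'}$ stay in $\operatorname{int}\mathcal N_\delta$ and lie in $\operatorname{int}\mathcal N_{\delta'}$ at time $h$. Along a trajectory, $\operatorname{tr}P-1$ and $\operatorname{tr}Q-1$ decay exponentially. Lemma 2(ii) thus applies with
$$\mathcal C=\mathcal N_{\delta'}\cap\{\operatorname{tr}P\le1+\delta,\ \operatorname{tr}Q\le1+\delta\}.$$

It remains to find a feasible point in $\mathcal C$. Choose symmetric traceless $P,Q$ with $(z_1,z_2)$ on the cycle, and let
$$x_0=\frac12\begin{pmatrix}Q&P\\P&Q\end{pmatrix}.$$
A symmetric traceless $2\times2$ matrix $Z$ has trace norm $|\omega(Z)|$. Hence
$$\|x_0\|_*=\tfrac12\big(|z_2+z_1|+|z_2-z_1|\big)\le\sqrt{|z_1|^2+|z_2|^2}\le1.\qquad\blacksquare$$

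### 4.2 Oscillation along an Edge

Near an optimum inside an edge, Frank-Wolfe switches between the two endpoints. Lost writes can make each choice push the iterate away from the switching hyperplane. The corresponding sign condition is familiar from relay feedback systems [Johansson *et al.*, 1999]. The following lemma turns it into a lower bound, even for adaptive learning rates.

**Lemma 3** *Let $[x^*-w,x^*+w]$ be an edge of a polytope $\mathcal M$. Let $H\succ0$ satisfy $\beta:=-\langle Hw,Sw\rangle>0$, and put $R=\|SHw\|_{H^{-1}}$. There is a quadratic $f$ with Hessian $H$ such that every ideal run, with any learning rates $\gamma_t\in[0,1]$ determined by the history, satisfies*
$$\mathbb E\sum_{t<T}\gamma_tg(x_t)\ge\frac{\beta^2}{R^2}\,\mathbb E\sum_{t<T}\gamma_t-C.$$

*Proof.* Let $f(x)=\langle c,x\rangle+\frac12\|x-x^*\|_H^2$, where the minimizers of $\langle c,\cdot\rangle$ on $\mathcal M$ are exactly the edge. Scale $c$ up until, for all $x\in\Omega$, every vertex minimizing $\langle\nabla f(x),\cdot\rangle$ is an endpoint of the edge. In an ideal run each coordinate is updated by a convex combination, so $x_t\in\Omega$.

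Put $z_t=x_t-x^*$ and $\sigma_t=\langle Hw,z_t\rangle$. Since $\langle c,w\rangle=0$, we have $\widehat d_t=x^*-e_tw$, where $e_t\in\{-1,1\}$ and $e_t\sigma_t=|\sigma_t|$. Therefore
$$\mathbb E_t|\sigma_{t+1}|\ge e_t\mathbb E_t\sigma_{t+1}=|\sigma_t|+\gamma_t\big(\beta-e_t\langle SHw,z_t\rangle\big)\ge|\sigma_t|+\gamma_t\big(\beta-R\|z_t\|_H\big).$$
The $\sigma_t$ are bounded, so summing gives $\mathbb E\sum\gamma_t\|z_t\|_H\ge(\beta/R)\,\mathbb E\sum\gamma_t-C$. Using $\|z_t\|_H^2\ge2(\beta/R)\|z_t\|_H-\beta^2/R^2$, we obtain
$$\mathbb E\sum\gamma_t\|z_t\|_H^2\ge\frac{\beta^2}{R^2}\,\mathbb E\sum\gamma_t-C.$$
Finally, $g(x_t)=\langle c,x_t-\widehat d_t\rangle+\|z_t\|_H^2+|\sigma_t|$. The first term contributes
$$\mathbb E\sum\gamma_t\langle c,x_t-\widehat d_t\rangle=\langle S^{-1}c,x_0-\mathbb Ex_T\rangle,$$
which is bounded. ∎

**Proof of Theorem 2(ii).** Take the edge joining $(1,0)$ and $(0,1)$. In the orthonormal basis $(1,-1)/\sqrt2$, $(1,1)/\sqrt2$, we have $w=(1/\sqrt2,0)$. In this basis, $S$ and our choice of $H$ are
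$$S=\Big(1-\frac p2\Big)\begin{pmatrix}1&-q\\-q&1\end{pmatrix},\qquad H=\begin{pmatrix}q^2&2q\\2q&8\end{pmatrix}.$$
Then $0\prec H\preceq9I$ and $\beta=(1-p/2)q^2/2$. Also,
$$R^2=\Big(1-\frac p2\Big)^2\frac{q^2}8\big[8+4(2-q^2)+(2-q^2)^2\big]\le\Big(1-\frac p2\Big)^2\frac{5q^2}2.$$
Hence $\beta^2/R^2\ge q^2/10\ge p^2/40$, and Lemma 3 applies. ∎

**Proof of Theorem 3(ii).** Let $S=\operatorname{diag}(1-p,1)$ and $\mathcal M=\{x:|(x)_1|+|(x)_2|/\sqrt{1-p}\le1\}$. This set has an edge with direction $w$ parallel to $(1,-\sqrt{1-p})$. Direct computation shows that $S$ turns $w$ through an acute angle $\vartheta_S$ with $\sin\vartheta_S=q$.

Likewise, $\operatorname{diag}(1,\kappa)$ turns $(\sqrt\kappa,1)$ through an acute angle $\vartheta_H$ with $\cos\vartheta_H=2\sqrt\kappa/(1+\kappa)$. Choose an orthogonal conjugate $H$ of this matrix that turns $w$ through $\vartheta_H$ in the sense opposite to $S$. The angle between $Hw$ and $Sw$ is then $\vartheta_H+\vartheta_S$. It is obtuse exactly when $\sin\vartheta_S>\cos\vartheta_H$, that is, when $p>p^*(\kappa)$. Thus $\beta>0$, and Lemma 3 applies. ∎

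### 4.3 Sets That Do Not Split: Proof of Theorem 4(ii)

Write $a=\sum_la_l$ for the decomposition of a vector into the eigenspaces of $S$. A compact convex set is determined by its function $\psi$. Hence $\mathcal M$ splits if and only if

$$\psi(a)=\sum_l\psi(a_l)\quad\text{for all }a. \tag{6}$$

**Polytopes.** Suppose every edge direction is an eigenvector of $S$, and let the vertex $v$ minimize $\langle a,\cdot\rangle$. For each edge direction $w$ leaving $v$, the number $\langle a_l,w\rangle$ is either $0$ or $\langle a,w\rangle\ge0$. So $v$ minimizes every $\langle a_l,\cdot\rangle$, and (6) holds.

A polytope that does not split therefore has an edge $[x^*-w,x^*+w]$ with $w$ and $Sw$ linearly independent. Choose $a$ with $\langle a,w\rangle=1$ and $\langle a,Sw\rangle=-1$, and let
$$H=aa^\top+I-ww^\top/\|w\|^2.$$
Then $H\succ0$, $Hw=a$ and $\beta=1$. Lemma 3 gives a positive floor.

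**Two Loss Rates.** Now let $\mathcal M$ be any compact convex set that does not split, and let $S$ have eigenvalues $s_1<s_2$.

*Step 1: Some $a$ has no common minimizer with $Sa$.* Suppose otherwise. The concave function $\psi$ is differentiable almost everywhere. So for almost every $a$, each functional $S^ka$, $k\in\mathbb Z$, has a unique minimizer on $\mathcal M$. These minimizers must all be the same point $v$. Normalizing $S^ka$ and letting $k\to\pm\infty$ shows that $v$ minimizes both $a_1$ and $a_2$. Then (6) holds almost everywhere, and by continuity everywhere, a contradiction. Fix such an $a$.

*Step 2: The objective.* Define
$$\Lambda(\alpha)=\min\{\langle a,v\rangle:v\in\mathcal M,\ \langle Sa,v\rangle=\alpha\}.$$
This function is convex and continuous on a compact interval. By Step 1 it is not minimized at the left endpoint, so it decreases strictly on some open interval.

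Monotone functions are differentiable almost everywhere. We can therefore choose $\alpha^*$ in that interval at which the right derivative of $\Lambda$ is differentiable. Then $\Lambda'(\alpha^*)=-1/\theta^*$ for some $\theta^*>0$, and there are $C_0,\delta_0>0$ such that

$$|\lambda+1/\theta^*|\le C_0|\alpha-\alpha^*|\quad\text{whenever }|\alpha-\alpha^*|\le\delta_0,\ \lambda\in\partial\Lambda(\alpha). \tag{7}$$

Let $x^*$ attain $\Lambda(\alpha^*)$, and put $\ell_k(x)=\langle S^ka,x-x^*\rangle$. With $K=6C_0(\theta^*)^2$, define
$$f=\ell_1+\theta^*\ell_0+\frac K2\ell_0^2.$$
Convexity of $\Lambda$ gives $\ell_1+\theta^*\ell_0\ge0$ on $\mathcal M$. The stationary points are the minimizers of $f$, so they satisfy $\ell_0=\ell_1=0$. They also satisfy $\ell_{-1}=0$, because $S+s_1s_2S^{-1}=(s_1+s_2)I$ gives

$$\ell_1=(s_1+s_2)\ell_0-s_1s_2\ell_{-1}. \tag{8}$$

*Step 3: An increasing energy.* We adapt the classical energy of a Liénard oscillator:
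$$V(x)=\frac{s_1s_2}2\ell_{-1}(x)^2+\frac12\ell_0(x)^2+\frac1K\big[\langle\nabla f(x),x^*\rangle-\psi(\nabla f(x))\big].$$
All three terms are nonnegative, and they vanish at stationary points. Along a trajectory, write $\sigma=\ell_0(y)$. By (3),
$$\tfrac{\mathrm d}{\mathrm dt}\ell_{-1}(y)=\ell_0(d)-\sigma,\qquad\dot\sigma=\ell_1(d)-\ell_1(y).$$
By (4), the last term of $V$ has derivative $-\ell_0(d)\dot\sigma$. Using (8), we obtain

$$\dot V=\big(\sigma-\ell_0(d)\big)\big(\ell_1(d)-(s_1+s_2)\sigma\big). \tag{9}$$

Put $\theta=\theta^*+K\sigma$. The point $d$ minimizes $\ell_1+\theta\ell_0$, so

$$\ell_1(d)+\theta\ell_0(d)\le0\le\ell_1(d)+\theta^*\ell_0(d). \tag{10}$$

Suppose $0<|\sigma|\le\sigma_0:=\min\{\delta_0/3,\theta^*/(2K)\}$. By (10), $\sigma\ell_0(d)\le0$, so the first factor in (9) has the sign of $\sigma$. Optimality of $d$ also gives $-1/\theta\in\partial\Lambda(\alpha^*+\ell_1(d))$, and
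$$-\frac1\theta+\frac1{\theta^*}=\frac{K\sigma}{\theta\theta^*}.$$
By monotonicity of $\partial\Lambda$, the number $\ell_1(d)$ has the sign of $\sigma$. Moreover, $|\ell_1(d)|\ge3|\sigma|$, either because $|\ell_1(d)|>\delta_0$ or by (7). Since $s_1+s_2\le2$, it follows that $\dot V>0$.

If $\sigma=0$, then (10) gives $\ell_1(d)=-\theta^*\ell_0(d)$, and $\dot V=\theta^*\ell_0(d)^2\ge0$.

*Step 4: Trapping the iterates.* By Step 1, $\ell_0$ is not constant on $\mathcal M$. Choose $x_0\in\mathcal M$ with $\ell_0(x_0)\ne0$, and choose $0<v_0<\min\{V(x_0),\sigma_0^2/2\}$. By Step 3, $V$ cannot decrease while it is below $\sigma_0^2/2$. So trajectories starting in $\mathcal C=\{V\ge v_0\}$ remain there.

If such a trajectory had $V(y(1))=v_0$, then $V$ would be constant on $[0,1]$. Step 3 would force $\sigma=0$ and $\ell_1(d)=0$ almost everywhere. Then $\ell_1(y)=-\dot\sigma=0$, and (8) would give $V=0$, a contradiction.

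Lemma 2(ii) now applies with $h=1$ and $\mathcal U=\{V>v_0/2\}$. The continuous function $r$ has a positive minimum on the compact set $\{V\ge v_0/2,\ \|x-o\|\le D\}$. Hence the family does not converge. ∎

## 5 Conclusion

The guarantees of AsySFW and AsySVFW depend on successful writes. With fixed coordinate-wise loss rates of at most $p\le1/2$, the worst-case error floor has order $pLD^2$, or $p^2LD^2$ under convexity. Strong convexity removes the floor below the rate $p^*(\kappa)$, and this rate cannot be increased.

These lower bounds concern the update (2), rather than all projection-free methods. They arise from unequal loss rates, since equal rates give convergence by Theorem 4(i). We leave open the boundary case $p=p^*(\kappa)$, and Theorem 4(ii) for non-polyhedral sets with three or more rates.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use induction on $t$. Assume the first bound before time $t$ and the third bound at time $t$. Assumption 2 gives the second bound at time $t$. Thus $(\widehat x_t)_j$ is within $4\gamma\tau D_j\le D_j$ of $\Omega_j$, which gives the first bound at time $t$. Finally, $(x_{t+1})_j$ is a convex combination of $(x_t)_j$ and $(\widehat d_t+x_t-\widehat x_t)_j$. Both are within $2\gamma\tau D_j$ of $\Omega_j$. ∎

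**Proof of Lemma 2.** Fix $h>0$ and let $k=\lceil h/\gamma\rceil$. Call the stretch $t_0\le t<t_0+k$ *$\delta$-good* if $\gamma\le\delta$ and
$$\gamma\sum_{t=t_0}^{t_0+k-1}\|\widehat v_t-\nabla f(\widehat x_t)\|\le\delta,\qquad\max_{j\le k}\Big\|\gamma\sum_{t=t_0}^{t_0+j-1}(W_t-S)(\widehat d_t-\widehat x_t)\Big\|\le\delta.$$
By Markov's inequality, the first condition fails with probability at most $(h+1)\varepsilon/\delta$. Each coordinate of the second sum is a martingale with increments at most $2\gamma D$. By the maximal Azuma inequality, the second condition fails with probability at most $2Ne^{-c_1/\gamma}$, where $c_1>0$ is independent of $\gamma$ and $t_0$.

We claim that for every $\eta>0$ there is a $\delta>0$ such that each $\delta$-good stretch has a trajectory $y$ with

$$\|x_{t_0+j}-y(\min\{j\gamma,h\})\|\le\eta\qquad(0\le j\le k). \tag{11}$$

Otherwise, take a sequence of counterexamples with $\delta\to0$. Let $y_\nu$ and $d_\nu$ be the piecewise constant interpolations of $x_t$ and $\widehat d_t$ in the $\nu$-th one, with time step $\gamma$. Lemma 1 and goodness give, uniformly on $[0,h]$,
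$$y_\nu(t)=y_\nu(0)+\int_0^tS(d_\nu-y_\nu)+o(1).$$
The integrands are uniformly bounded. By the Arzelà-Ascoli theorem and weak compactness, along a subsequence $y_\nu\to y$ uniformly and $d_\nu\to d$ weakly in $L^2$. The limit has $y(t)\in\Omega$ and $\dot y=S(d-y)$. Since $\mathcal M$ is closed and convex, $d(t)\in\mathcal M$ almost everywhere.

The choice of $\widehat d_t$ gives

$$\langle\nabla f(x_t),\widehat d_t\rangle-\psi(\nabla f(x_t))\le D\|\widehat v_t-\nabla f(\widehat x_t)\|+2\gamma\tau LD^2. \tag{12}$$

Integrating and passing to the limit yields $\int_0^h[\langle\nabla f(y),d\rangle-\psi(\nabla f(y))]\le0$. The integrand is nonnegative, so $y$ is a trajectory. It satisfies (11) for large $\nu$, which proves the claim. The same argument shows that the trajectories on $[0,h]$ form a compact set in the uniform norm.

(i) Divide the run into stretches and a remainder of length less than $k=o(T)$. Each stretch is good with probability $1-o(1)$, uniformly. The function $\varphi$ is bounded and uniformly continuous on the region of Lemma 1. On a good stretch, (11) therefore makes the average of $\varphi(x_t)$ arbitrarily close to $\frac1h\int_0^h\varphi(y)$ when $\eta$ and $\gamma$ are small. Let $T\to\infty$, then $\eta\to0$, then $h\to\infty$.

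(ii) By compactness, there is an $\eta>0$ with the following property. If a trajectory starts within $\eta$ of $\mathcal C$, then its closed $\eta$-neighborhood lies in $\mathcal U$, and the closed $\eta$-ball around its endpoint lies in $\mathcal C$. By (11), a good stretch starting in $\mathcal C$ stays in $\mathcal U$ and ends in $\mathcal C$. Complete the last stretch, if necessary, with ideal steps having $W_t=S$. For exact runs and large $T$, all stretches are good with probability at least $1-2NTe^{-c_1/\gamma}$. This tends to one because $\gamma\log T\to0$. ∎

## Appendix B: Proofs of the Upper Bounds

**Proof of Theorem 1(i).** Let $F(x)=f(x)+\langle(S^{-1}-I)\nabla f(o),x\rangle$. Then
$$S\nabla F(x)=\nabla f(x)-(I-S)\big(\nabla f(x)-\nabla f(o)\big).$$
Lemma 1 gives $\|x_t-o\|\le D$ and $\|\widehat d_t-\widehat x_t\|\le2D$. By smoothness,
$$\mathbb E_tF(x_{t+1})\le F(x_t)+\gamma\langle\nabla f(x_t),\widehat d_t-\widehat x_t\rangle+2\gamma pLD^2+2\gamma^2LD^2.$$
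By (12) and Lemma 1,
$$\mathbb E\langle\nabla f(x_t),\widehat d_t-\widehat x_t\rangle\le-\mathbb Eg(x_t)+D\varepsilon+2\gamma\tau(LD^2+GD).$$
Sum over $t$, use $F(x_0)-F(x_T)\le2GD/(1-p)$, and divide by $\gamma T$. ∎

For the distance bound in Remark 1, take a trajectory $y$ and solve $\dot z=d-z$ from a point of $\mathcal M$. Then $z(t)\in\mathcal M$ and $\frac{\mathrm d}{\mathrm dt}(y-z)=-(y-z)+(S-I)(d-y)$. Hence $\operatorname{dist}(y(t),\mathcal M)\le De^{-t}+pD$, and Lemma 2(i) applies.

**Two Estimates for Trajectories.** Below, $O(1)$ terms are uniform in $h$ and in the trajectory. Write $S^{-1}=\bar s(I+E)$, where $\bar s=\frac{2-p}{2(1-p)}$ and $\|E\|_{\rm op}\le q$. Recall that $u=\nabla f(y)$, and note that $\|\dot y\|\le D$. We have
$$g(y)=-\langle u,S^{-1}\dot y\rangle=-\bar s\,\tfrac{\mathrm d}{\mathrm dt}\big[f(y)+\langle u,E(y-o)\rangle\big]+\bar s\langle\dot u,E(y-o)\rangle.$$
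Since $\|y-o\|\le D/2$, integration gives

$$\int_0^hg(y)\le\frac{pD}{4(1-p)}\int_0^h\|\dot u\|+O(1). \tag{13}$$

Next consider $g-f$, which for convex $f$ is the negative of the Fenchel dual objective at $\nabla f$ (see [Bach, 2015]). By (4),
$$\tfrac{\mathrm d}{\mathrm dt}\big(g(y)-f(y)\big)=\langle\dot u,y-d\rangle=-\bar s\langle\dot u,(I+E)\dot y\rangle.$$
As $g-f$ is bounded on $\Omega$, we obtain

$$\int_0^h\big(\langle\dot u,\dot y\rangle-q\|\dot u\|\|\dot y\|\big)\le O(1). \tag{14}$$

We also use [Nesterov, 2004, Theorems 2.1.5 and 2.1.12]. If $f$ is $\mu$-strongly convex with $\mu\ge0$ and has an $L$-Lipschitz gradient, then
$$\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\frac{\mu L\|x-x'\|^2+\|\nabla f(x)-\nabla f(x')\|^2}{\mu+L}.$$
Taking difference quotients along a trajectory gives, almost everywhere,

$$\langle\dot u,\dot y\rangle\ge\frac{\mu L\|\dot y\|^2+\|\dot u\|^2}{\mu+L}. \tag{15}$$

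**Proof of Theorem 2(i).** Let $A=\frac1h\int_0^h\|\dot u\|$. By (14), (15) with $\mu=0$, and the Cauchy-Schwarz inequality, $A^2\le qLDA+O(1/h)$. Hence $A\le qLD+O(h^{-1/2})$. Substitute this into (13) and apply Lemma 2(i) to $g$. ∎

**Proof of Theorem 3(i).** Let $\mu=L/\kappa$. Inequality (15) implies
$$\langle\dot u,\dot y\rangle\ge\frac{2\sqrt\kappa}{1+\kappa}\|\dot u\|\|\dot y\|.$$
Strong convexity also gives $\|\dot u\|\ge\mu\|\dot y\|$. Since $q<2\sqrt\kappa/(1+\kappa)$, estimate (14) yields $\int_0^h\|\dot y\|^2=O(1)$. Moreover,
$$r(y)\le(G+1)\|d-y\|\le\frac{G+1}{1-p}\|\dot y\|.$$
Thus $\frac1h\int_0^hr(y)=O(h^{-1/2})$, and Lemma 2(i) applies to $r$. ∎

**Proof of Theorem 4(i).** This is the usual block-coordinate descent argument. Let $\mathcal M=\prod_l\mathcal M_l$, with $S=s_lI$ on block $l$. Then $\dot y_l=s_l(d_l-y_l)$ with $d_l\in\mathcal M_l$, so $\operatorname{dist}(y_l(t),\mathcal M_l)\le De^{-s_lt}$.

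Each $d_l$ minimizes $\langle u_l,\cdot\rangle$ on $\mathcal M_l$. The block gap $g_l=\langle u_l,y_l-d_l\rangle$ is therefore at least $-GDe^{-s_lt}$, and its negative part has integral $O(1)$. Since $\frac{\mathrm d}{\mathrm dt}f(y)=-\sum_ls_lg_l$, the positive parts also have integral $O(1)$. As $g=\sum_lg_l$, we get $\int_0^hr(y)=O(1)$, and Lemma 2(i) completes the proof. ∎
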